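# ON THE BEST CHOICE OF THE PARAMETER IN THE MONOTONE NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be $m$-strongly convex with an $L$-Lipschitz Hessian, and let $\Delta=L^2m^{-3}(f(X^0)-\min f)$. For every large $\Delta$ we construct one such function, in a dimension growing with $\Delta$, that is hard for all monotone choices of the Newton step length. Every sequence of steps satisfying a sufficient-decrease condition needs $\Delta^{7/16}$ steps, up to logarithmic factors, to halve the error. The steps may be arbitrarily short and may be chosen with complete knowledge of $f$. Maergoiz's division rule attains this order. If only monotonicity is required, the lower bound is $\Delta^{5/16}$ up to logarithmic factors, which still exceeds the order $\Delta^{1/4}$ of cubic regularization.

Newton's method is made globally convergent by multiplying its step by a parameter. In ([1]) this parameter was chosen by repeated division, using only comparisons of function values, and the process was shown to pass eventually into the ordinary Newton method. It remained to find how many steps precede the fast phase, and whether a better choice of the parameter could reduce their number.

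The theory of self-concordant functions gives $O(\Delta)$ steps ([2], [3]), while cubic regularization, which changes the direction, needs $O(\Delta^{1/4})$ ([4]). Other choices of the parameter have been estimated in terms of the initial gradient ([5]), the condition number ([6]), or smoothness in the norm of the Hessian ([7], [8]). Without strong convexity, line searches can fail altogether ([9]).

This note determines, up to logarithms, the best that any choice with sufficient decrease can achieve in unrestricted dimension. The main result is the lower bound, Theorem 2. Its difficulty is that short steps follow the continuous Newton trajectory, along which the gradient decays exponentially. They can therefore leave a trap prepared for a particular rule, after which long steps can be resumed.

Let
$$X\in E^n;\qquad H(X)=\nabla^2f(X)\succeq mI,\quad m>0;\qquad \|H(X)-H(Y)\|\le L\|X-Y\|.\tag{1}$$
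Put $\Delta_k=L^2m^{-3}(f(X^k)-\min f)$ and $\Delta=\Delta_0$. We consider the processes
$$X^{k+1}=X^k-\tau^kl^k,\qquad l^k=H(X^k)^{-1}\nabla f(X^k),\qquad \tau^k\ge0.\tag{2}$$
Write $\lambda_k^2=(\nabla f(X^k),l^k)$ and $\delta_k(\tau)=f(X^k)-f(X^k-\tau l^k)$. The only restriction on the parameter will be
$$\delta_k(\tau^k)\ge\sigma\max_{0\le\tau\le\tau^k}\delta_k(\tau),\qquad 0\le\sigma\le1.\tag{3}$$
For $\sigma=0$ this is monotonicity. The exact minimizing step and all shorter steps satisfy (3) with $\sigma=1$. Since $\delta_k(\tau)\le\tau\lambda_k^2$, Armijo's inequality $\delta_k(\tau^k)\ge\sigma\tau^k\lambda_k^2$ also implies (3).

Taylor's formula and $m\|l^k\|^2\le\lambda_k^2$ give
$$\delta_k(\tau)\ge\tfrac12\tau\lambda_k^2\quad\text{for}\quad 0\le\tau\le\bar\tau^k=\tfrac12(1+Lm^{-3/2}\lambda_k)^{-1/2}.\tag{4}$$

The rule of ([1]), with $1<p<2$, finds the first of the numbers $p,1,p^{-1},\dots$ at which $\delta_k>0$ and divides it once more by $p$. The following short estimate is our benchmark.

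**Theorem 1.** *Under (1), this rule satisfies (3) with $\sigma=1-1/p$ and reaches $\Delta_k\le1$ within $1+C_p\Delta^{7/16}$ steps.*

**Proof.** The function $\delta_k$ is concave, $\delta_k(0)=0$, and $\delta_k(p\tau^k)>0$. Hence $\delta_k(\tau^k)\ge(1-1/p)\delta_k(\tau)$ for $0\le\tau\le\tau^k$. If $\bar\tau^k>\tau^k$, the trial value $p^2\tau^k$ was rejected, so $\bar\tau^k<p^2\tau^k$ and $\delta_k(\tau^k)\ge p^{-2}\delta_k(\bar\tau^k)$. In all cases
$$\delta_k(\tau^k)\ge c_p\bar\tau^k\lambda_k^2.$$

Scale so that $m=L=1$. Let $R\le\sqrt{2\Delta_k}$ be the distance from the minimizer to $X^k$. Let $g,b$ be the first and second derivatives of $f$ at $X^k$ in the direction away from the minimizer. Then $g\ge\Delta_k/R\ge\sqrt{\Delta_k/2}$ and $\lambda_k^2\ge g^2/b$. Integrating the second derivative gives $g\ge bR/2$ if $b\ge R$, and $g\ge b^2/2$ otherwise. Consequently
$$\lambda_k^2\ge\tfrac13\min(\Delta_k,\Delta_k^{3/4}).$$
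For $\Delta_k\ge1$ we obtain $\Delta_k-\Delta_{k+1}\ge c'_p\Delta_k^{9/16}$, so $\Delta_k^{7/16}$ decreases by a fixed amount at each step. This proves the theorem.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every sufficiently large $\Delta$ there exist $n$, a function satisfying (1), and a point $X^0$ with $\Delta_0=\Delta$, such that for every $\sigma\in[0,1]$ and every process (2), (3),*
$$\Delta_k\ge\frac\Delta2\qquad\text{for all}\qquad k\le\frac{\max(\sigma^2\Delta^{7/16},\ \Delta^{5/16})}{(\ln\Delta)^C}.$$

The function will descend along a long curve near which its curvature is large. The continuous Newton trajectory leaves this curve. Additional variables register every step that is not very short. Once enough has been registered, the curvature in one direction almost disappears, and this turns the Newton direction back toward the curve. Near the curve, the same variables forbid long steps.

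Some tools are borrowed. The use of previously untouched coordinates comes from the lower bounds of ([10]). The curve resembles the embeddings of ([11]). The regularized distance and the covering by cubes are versions of Whitney's constructions; see ([12]).

Let $J$ be a large integer, $Z=2^J$ and $h=Z^{-3/2}$. The parameters
$$\eta,\quad\varepsilon,\quad 1/K,\quad\theta,\quad\rho,\quad1/\Lambda,\quad\kappa_1,\quad\kappa_2,\quad1/A\tag{5}$$
are fixed negative powers of $J$. They are chosen in this order, each sufficiently small in terms of its predecessors. The letter $C$ denotes absolute constants. The letters $P_0,P$ denote bounds of the form $J^C$, which may change from line to line. The exponent in $P_0$ is independent of (5). The exponent in $P$ may depend on (5), but when an estimate is used to fix a parameter, it depends only on earlier parameters.

Let $d=2J+3$ and $r=(t,z)\in E^d$, where $z=(z_0,\dots,z_J)$, $z_i\in E^2$. Put
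$$w(x)=(\cos\pi x,\sin\pi x),\qquad \Gamma(t)=\big(2^iw(t/2^i)\big)_{i=0}^J,\qquad\gamma(t)=(t,\Gamma(t)).$$
Then $|\gamma'|\le4\sqrt J$. Write $e(r)=z-\Gamma(t)$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. Define
$$s(r)=2\Big(\sum_{j=0}^Z\langle r-\gamma(j)\rangle^{-2J}\Big)^{-1/(2J)}.$$
This lies between $\min_j\langle r-\gamma(j)\rangle$ and twice that number. Therefore
$$\begin{gathered}s\ge1,\qquad|\nabla s|\le2,\qquad |D^is|\le P_0s^{1-i}\quad(i\le3),\\ s/P_0\le\langle e\rangle\le P_0s\quad\text{for }0\le t\le Z.\end{gathered}\tag{6}$$

**Lemma 1.** *There is a smooth function $\Phi$ on $E^d$ with $|D^i\Phi|\le P_0s^{1-i}$, $i=1,2,3$, such that $G=\nabla^2\Phi+2I/Z$ satisfies $G\succeq I/Z$ and $G\succeq I/(P_0s)$ everywhere.*

**Proof.** Let $\ell_j(r)=\sum_i(z_i,w(j/2^i))$. For integers $0\le j,k\le Z$,
$$\ell_k(\gamma(k))-\ell_j(\gamma(k))=\sum_i2^i\Big(1-\cos\frac{\pi(k-j)}{2^i}\Big)\ge|k-j|,\tag{7}$$
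as the term with $|k-j|\le2^i<2|k-j|$ shows. The convex function $\psi(x)=\sum_{i=0}^{2J}(4^i+|x|^2)^{1/2}$ is $(2J+1)$-Lipschitz, and $\nabla^2\psi(x)\succeq I/(6\langle x\rangle)$ for $|x|\le Z^2$. Put
$$\Phi_0(r)=\max_{0\le j\le Z}\{\ell_j(r)+J^{-2}\psi(r-\gamma(j))\}.$$
It is convex and $P_0$-Lipschitz.

Suppose that $j$ attains the maximum and $\gamma(k)$ is nearest to $r$. Comparing the two terms by (7) gives $|j-k|/2\le2\sqrt{J+1}\,|r-\gamma(k)|$. Hence $|r-\gamma(j)|\le P_0s(r)$. If $s(r)\le Z^{3/2}$, it follows that $\Phi_0$ is strongly convex with constant $1/(P_0s(r))$ on the ball of radius $s(r)/4$ about $r$.

Let $x$ be a random vector whose coordinates are independent and have a fixed smooth density supported in $[-1,1]$. Set $\Phi(r)=\mathbf E\,\Phi_0(r+\nu s(r)x)$, where $\nu=J^{-C}$. Approximating $\Phi_0$ by smooth convex functions, we may use
$$D^2\Phi[\xi,\xi]=\mathbf E\,D^2\Phi_0[\xi+\nu(\nabla s,\xi)x]^2+\nu D^2s[\xi,\xi]\,\mathbf E(\nabla\Phi_0,x).$$
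The first term is nonnegative, and is at least $|\xi|^2/(P_0s)$ when $s\le Z^{3/2}$. The second has modulus at most $\nu P_0|\xi|^2/s$. These two constants are independent of small $\nu$, so a suitable $\nu$ gives the lower bounds on $G$.

Finally, the $i$-th derivatives of the averaging kernel with respect to $r$ have $L^1$-norm at most $P_0s^{-i}$, because $d=O(J)$. The oscillation of $\Phi_0$ on the support of the kernel is at most $P_0s$. This gives the upper bounds and proves the lemma.

In particular, the eigenvalues of $G$ equal $1/s$ within a factor $P_0$ whenever $s\le5Z$. Define
$$v(r)=\Big(1,\,-J\frac{e(r)}{\langle e(r)\rangle}\Big),\qquad u(r)=\frac{Gv}{(Gv,v)^{1/2}}.$$
Motion along $v$ leads toward the curve. Note that $(u,\xi)^2\le(G\xi,\xi)$.

Let $\Omega=\{r:0\le t\le Z,\ s(r)\le Z\}$. Call the numbers $S=1,4,16,\ldots\le Z$ *levels*. For each level take $d+1$ cubic grids of side $\theta S$, shifted along the main diagonal by $i\theta S/(d+1)$ in each coordinate, $i=0,\dots,d$. Every point is at distance at least $\theta S/(2d+2)$ from the walls of one of these grids, since each coordinate excludes at most one grid. Keep the cubes $Q$ that contain a point $r_Q\in\Omega$ with $S\le s(r_Q)<4S$.

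Normalizing products of one-dimensional cutoffs, we obtain smooth functions $\omega_Q,b_Q$ with values in $[0,1]$ and the following properties:

- $\sum\omega_Q\le1$, with equality on $\Omega$.
- The support of $\omega_Q$ lies in $Q$, at distance at least $\theta S/(4d+4)$ from its boundary.
- $b_Q=1$ on this support, and $b_Q$ is supported in the interior of $Q$.
- Their derivatives of order $i\le3$ are bounded by $P_0(\theta S)^{-i}$.

Let $Q^*$ be the ball of radius $\sqrt\theta\,S$ about $r_Q$. It contains $Q$, and $S/2\le s\le5S$ on it. Put $\varphi_Q(r)=(u(r_Q),r-r_Q)$. By (6) and Lemma 1,
$$|(\nabla\varphi_Q-u(r),\xi)|\le P_0\sqrt\theta\,(G(r)\xi,\xi)^{1/2},\qquad r\in Q^*.\tag{8}$$

Cover $\varphi_Q(Q)$ by consecutive half-open *long* intervals of length $\rho/\sqrt S$, with total length at most $P_0\theta\sqrt S$. Divide each into *short* intervals of length $\rho/S$. From now on $I$ denotes an interval of either kind, labelled by its cube and its kind, and $I_-$ is its left end.

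Introduce variables $c_{S,i}$ for integers $0\le i\le Z/S$. For a cube of level $S$, write $c_Q=c_{S,i}$, where $i$ is nearest to $t(r_Q)/S$. For each of its intervals introduce variables $y_{I,j}$, for integers $|j|\le\sqrt S/h+1$. Put
$$B(y)=\frac{(|y|-h)_+^3}{h},\qquad W_I=\sum_jB(y_{I,j}).$$
We have $y^2\le4h^2+4B(y)$, and hence
$$B'^2=\tfrac32BB'',\qquad \frac{(y+B')^2}{1+B''}\le y^2+\tfrac32B,\qquad\sum_j\big(y_{I,j}^2+\tfrac32B(y_{I,j})\big)\le1+6W_I.\tag{9}$$

Fix smooth functions of one variable as follows, the last three with values in $[0,1]$:

- $\zeta(x)=x$ on $[-1,1]$, with support in $(-2,2)$.
- $g=1$ on $[1/4,8]$, with support in $(1/8,16)$.
- $\chi=1$ on $[0,1]$, with support in $(-1,2)$.
- $\beta=0$ on $(-\infty,1]$ and $\beta=1$ on $[2,\infty)$.

We also need a smooth $q$, supported in $[-K,1]$, with $|q|,|q'|,|q''|\le C$, $|q'''|\le CK$, and
$$\begin{gathered}q''\le CK^{-2}\ \text{on }(-\infty,-1],\qquad q''=0\ \text{on }[-1,0],\\ 0\le q''\le1\ \text{on }[0,1],\qquad q''=1\ \text{on }[1/K,1-1/K].\end{gathered}\tag{10}$$
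To obtain it, integrate $q''$ from the right as far as $-1$, continue concavely to a constant on $[-2,-1]$, and cut this constant off over $[-K,-2]$. Set
$$\chi_I(r)=b_Q(r)\chi\Big(\frac{\varphi_Q(r)-I_-}{|I|}\Big),\quad q_I(x)=|I|^2q\Big(\frac{x-I_-}{|I|}\Big),\quad\alpha_I=\beta\Big(\frac{W_I}{\Lambda|I|^2}\Big).$$
Let $\hat\alpha_I=\alpha_I$ for long $I$. For a short $I$ inside the long interval $I'$, let $\hat\alpha_I=\alpha_I(1-\alpha_{I'})$.

The required function of $X=(r,c,y)$ is
$$f=F(r)+\tfrac12|c|^2+\tfrac12|y|^2+\sum_IW_I+U,\qquad F=\Phi+\frac{|r|^2}{Z}-At,\tag{11}$$
where $U=U_1+U_2+U_3$ and
$$U_1=-\kappa_1\sum_{S,i}S\,\zeta(c_{S,i}/\sqrt S)\,\zeta(t/S-i)\,g(s(r)/S),$$
$$U_2=-\kappa_2h^2\sum_{I,j}\chi_I(r)\,\zeta(y_{I,j}/h)\,\zeta(c_Q/h-j),$$
$$U_3=-(1-\eta)\sum_I\omega_Q(r)\,\hat\alpha_I(y)\,q_I(\varphi_Q(r)).$$
The term $U_1$ transmits the motion of $t$ to $c$, and $U_2$ transmits it to $y$. The term $U_3$ lowers the curvature when $W_I$ is large. The initial point is $X^0=(\gamma(0),0,0)$.

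We measure vectors, and dually gradients, in the local norm
$$\|\xi\|_X^2=(G\xi_r,\xi_r)+|\xi_c|^2+\sum_{I,j}(1+B''(y_{I,j}))\xi_{I,j}^2.$$

**Lemma 2.** *Put $\mu_Q=\sum_I\hat\alpha_Iq_I''(\varphi_Q)$, summed over the intervals of $Q$, and $\mu=(1-\eta)\sum_Q\omega_Q\mu_Q$. Then, everywhere,*
$$\big|(H\xi,\xi)-\|\xi\|_X^2+\mu(u,\xi_r)^2\big|\le\varepsilon\|\xi\|_X^2,\qquad(H\xi,\xi)\ge\frac\eta2\|\xi\|_X^2.\tag{12}$$
*In the coordinates $(r,\sqrt Zc,\sqrt Zy)$, condition (1) holds with $m=\eta/(2Z)$ and $L=P$.*

**Proof.** Near any point at most $P_0K$ terms of $U_3$, and at most $P_0$ terms of $U_1,U_2$, are nonzero. Since $h/|I|\le Z^{-1/2}/\rho$, differentiation bounds the Hessians of $U_1$ and $U_2$ in the local norm by $P_0\kappa_1$ and $P_0\kappa_2$.

By (9),
$$|DW_I\,\xi|\le(3W_I/2)^{1/2}\|\xi\|_X.\tag{13}$$
Hence the derivatives of $\hat\alpha_I$ of orders $i=1,2$ have local norm at most $C(\sqrt\Lambda|I|)^{-i}$. Those of $\omega_Q$ have local norm at most $P_0(\theta\sqrt S)^{-i}$. Thus the terms of $\nabla^2U_3$ in which one of these factors is differentiated contribute at most $P_0K(\rho/\theta+\Lambda^{-1/2})$. By (8), the remaining terms give $-\mu(u,\xi_r)^2$ with error at most $P_0\sqrt\theta\|\xi\|_X^2$. This proves the first inequality in (12).

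The two intervals containing $\varphi_Q$ contribute at most $1$ to $\mu_Q$. By (10), the others contribute at most $C/K$. So $\mu\le1-3\eta/4$, which gives the second inequality and the value of $m$.

In the new coordinates $B$ becomes $(|Y|-1/Z)_+^3$. Therefore $|D^iW_I|\le CW_I^{1-i/3}$ for $i\le3$, independently of the number of variables. Here a bound on third derivatives means a Lipschitz bound on the Hessian. In particular, $|D^i\hat\alpha_I|\le C|I|^{-2i/3}$.

Each term of $U$ is now a number of modulus at most $x^3$ multiplied by factors whose $i$-th derivatives are at most $Px^{-i}$. For $U_1$ take $x=1$. For $U_2$ take $x=1/Z$. For $U_3$ take $x=|I|^{2/3}$, using $|\nabla\varphi_Q|\le P_0/\sqrt S$ and $\sqrt S|I|\ge|I|^{2/3}/P$. The bound on the number of nonzero terms gives $L=P$, and the lemma is proved.

The same estimates show that $|U|\le P\min(s,Z)$ and that $\nabla U$ has local norm at most $P\sqrt s$. Also $U(r,0,0)=0$, $|\nabla F(\gamma(0))|\le P$, and $F(\gamma(Z))\le F(\gamma(0))-Z$. Since $G\succeq I/Z$, it follows that
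$$\begin{gathered}Z\le f(X^0)-\min f\le PZ,\\ |c|^2+|y|^2+\sum_IW_I\le PZ\quad\text{whenever } f(X)\le f(X^0).\end{gathered}\tag{14}$$
Process (2) is invariant under linear changes of coordinates, so we continue to work with $(r,c,y)$.

Call a variable among $c,y$ *free* at $X$ if $U$ does not depend on it near $X$. Call all other variables, including $r$, *bound*. A free variable separates from the Newton system and makes its own one-dimensional Newton step toward zero.

Call $X$ *regular* if $r\in\Omega$ and the following hold.

- (R1) $|c_{S,i}|<\sqrt S$ whenever $t<(i+2)S$.
- (R2) If $r\in Q$ and $c_Q<(j+2)h$, then $|y_{I,j}|<h$ for all intervals of $Q$.
- (R3) If $r\in Q$ and $\varphi_Q(r)\le I_--|I|$, then $y_{I,j}=0$ for all $j$.

A dot denotes the derivative along the Newton direction $\dot X=-H^{-1}\nabla f$.

**Lemma 3.** *At a regular point:*

*(a) $As/P_0\le\dot t\le Ps$ and $|\dot r|\le P_0\dot t$. The part of $\dot X$ in the bound variables $c,y$ has local norm at most $\sqrt\varepsilon\,\dot t/\sqrt s$.*

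*(b) If $\mu=1-\eta$, then $|\dot r/\dot t-v|\le1$.*

*(c) If $r\in Q^*$, then $\dot\varphi_Q$ is positive and equals $\dot t/\sqrt s$ within a factor $P_0$, and $\dot c_Q\ge\kappa_1\dot t/(2\sqrt S)$.*

*(d) If $r\in Q$ and $|y_{I,j}|<h$, then*
$$|\dot y_{I,j}-\kappa_2\chi_I\,\zeta'(c_Q/h-j)\,\dot c_Q|\le\tfrac12\kappa_2\dot c_Q.$$

**Proof.** By (R3) and (10), $0\le\mu_Q\le1$ for $r\in Q$. So $0\le\mu\le1-\eta$.

There are at most $P$ bound variables $c$, each of size $O(\sqrt s)$. A bound variable $y$ is either one of at most $P$ variables with $|y|\le2h$, or belongs to one of at most $P$ intervals with $W_I\le2\Lambda|I|^2$. By (9), the gradient of $f+At$ in the bound variables therefore has local norm at most $P\sqrt s$. This $P$ is independent of $A$.

By (12), for large $A$ the bound part of $\dot X$ differs by at most $P_0\varepsilon\eta^{-2}A\sqrt s$, in the local norm, from the vector with zero $c,y$ components and $r$-component
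$$A(G-\mu uu^T)^{-1}\nabla t=A\Big(G^{-1}\nabla t+\frac{\mu}{1-\mu}\,\frac{v}{(Gv,v)}\Big).\tag{15}$$
Both the length and the $t$-component of (15) equal $As/(1-\mu)$ within a factor $P_0$. Its product with $u$ is $A(Gv,v)^{-1/2}/(1-\mu)$. With (8), this gives (a) and the first part of (c). For $\mu=1-\eta$ it gives $\dot r/\dot t=v+O(P_0\eta)$, which is (b).

For $r\in Q^*$, condition (R1) shows that the term of $U_1$ containing $c_Q$ is locally $-\kappa_1c_Q(t-iS)/\sqrt S$. The corresponding row of the Newton system is
$$\dot c_Q-\kappa_1\dot t/\sqrt S+O(P_0\kappa_2\dot t/\sqrt s)=O(P\sqrt s).$$
The choice of $\kappa_2$ and $A$ completes (c).

If $|y_{I,j}|<h$, then locally this variable occurs only in $\frac12|y|^2$ and, linearly, in $U_2$. Its row is
$$\dot y_{I,j}-\kappa_2\chi_I\zeta'(c_Q/h-j)\dot c_Q-\kappa_2h\,\zeta(c_Q/h-j)\dot\chi_I=O(h).$$
Since $h|\dot\chi_I|+h\le PZ^{-1/2}\dot c_Q$, assertion (d) follows for large $J$. The lemma is proved.

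Now fix any monotone process (2). Let $T=Z/J^C$, with the exponent chosen large after (5). Let $N$ be the first index with $t^N\ge T$, possibly infinite. Write $s_k=s(r^k)$ and $a_k=t^{k+1}-t^k$.

**Lemma 4.** *For $k<N$ the point $X^k$ is regular, $s_k\le P_0T$, $\lambda_k\ge1$, and*
$$a_k\le PZ^{-3/4}\lambda_ks_k^{1/4}\le P(s_k/Z)^{1/4},\qquad\tau^k\le a_k/s_k\le PZ^{-1/4}.\tag{16}$$
*Suppose also that $a_k\ge Z^{-3/4}$, $\omega_Q(r^k)>0$ and $\varphi_Q(r^k)\in I$. Then for some $j$,*
$$|y^k_{I,j}|<h,\qquad B(y^{k+1}_{I,j})\ge\frac{a_k^3}{Phs_k^{3/2}}.\tag{17}$$

**Proof.** First suppose that $X^k$ is regular. For (17), take $j$ nearest to $c_Q/h$. By (R1) this index is available, and by (R2) we have $|y_{I,j}|<h$. Here $\chi_I=1$ and $\zeta'=1$, so Lemma 3 shows that $y_{I,j}$ increases by at least $a_k/(P\sqrt{s_k})$. This exceeds $4h$, and (17) follows.

By (12), the function $f-\frac\eta2B(y_{I,j})$ is convex. Monotonicity therefore gives
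$$\tau^k\lambda_k^2\ge\frac\eta2B(y^{k+1}_{I,j}).$$
Lemma 3(a) and (12) give $\tau^k\le a_k/s_k$ and $\lambda_k^2\ge s_k$. This proves the first inequality of (16), which is trivial when $a_k<Z^{-3/4}$. The others follow from $\lambda_k^2\le PZ$, a consequence of (9), (12) and (14).

We prove regularity by induction. It is clear at $X^0$. Suppose that it holds before the index $k<N$. The preceding steps have $\tau\le1$, and
$$|r^{b}-r^{b'}|\le P_0(t^{b}-t^{b'}),\qquad b'\le b\le k.\tag{18}$$
So $s_k\le P_0T$ and $r^k\in\Omega$. Moreover, all iterates between two visits to $Q$ lie in $Q^*$. By Lemma 3(c), neither $\varphi_Q$ nor $c_Q$ decreases between such visits.

A free $c_{S,i}$ does not grow in modulus. When it is bound, we have $t>(i-2)S$ and $s\ge S/8$, so by Lemma 3(a) it changes by at most $a_b/(5\sqrt S)$ at step $b$. Thus $|c_{S,i}|\le(t-(i-2)S)_+/(5\sqrt S)$, which gives (R1).

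The variables of $I$ remain zero until an iterate lies in the support of $\chi_I$. The monotonicity of $\varphi_Q$ gives (R3).

Finally, let $r^k\in Q$ and $c_Q^k<(j+2)h$. From the first visit to $Q$ up to the index $k$, we have successively
$$|y_{I,j}|\le\tfrac15(c_Q-(j-2)h)_+<h.$$
Indeed, if $r\in Q$ and $c_Q>(j-2)h$, Lemma 3(d) gives $|\dot y_{I,j}|\le\dot c_Q/5$. Otherwise the variable is free. This proves (R2) and the lemma.

By (11), (18) and the bound on $U$, for $k<N$ we have
$$f(X^0)-f(X^k)\le PT\le Z/2.\tag{19}$$
In view of (14), it remains to bound $N$ from below. We may assume that it is finite.

Let $a_*=J^CZ^{-3/4}$, with the exponent chosen large after (5). Call step $k$ *small* if $a_k\le a_*$. Call it *guided* if $\mu(X^k)=1-\eta$.

**Lemma 5.** *The sum of $a_k$ over the steps $k<N$ that are neither small nor guided is at most $P_0T/K$.*

**Proof.** Fix $Q$, of level $S$, and let $x_k$ be the increment of $\varphi_Q$ at step $k$. Consider the steps that are not small and have $\omega_Q(r^k)>0$. For them $x_k$ equals $a_k/\sqrt S$ within a factor $P_0$. By (16) and the choice of $T$, we have $x_k\le\rho/(K\sqrt S)$.

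Assign such a step to the short interval containing $\varphi_Q(r^k)$ if $x_k\le\rho/(KS)$, and to the long one otherwise. In both cases $x_k\le|I|/K$. Put $\bar W=4\Lambda|I|^2$. The value $B_k=B(y_{I,j}^{k+1})$ from (17) satisfies
$$B_k\ge\frac{x_k^3}{Ph}\ge\frac{K\bar Wx_k}{|I|}.\tag{20}$$
The last inequality requires $x_k^2\ge Ph|I|$. For a short interval this follows from $x_k^2\ge a_*^2/(P_0S)$ and the choice of $a_*$. For a long interval it follows from $x_k>\rho/(KS)$, because the choice of $T$ makes $(Z/S)^{3/2}$ sufficiently large. For steps not assigned to $I$, put $B_k=0$.

Consider all steps between the first and the last iterate of index less than $N$ that lie in $Q$ and have $\varphi_Q\in I$. These iterates and those between them lie in $Q^*$, and $\sum x_k\le|I|$. By Lemma 3 for the bound variables and (9) for the free ones, the velocity of the variables of $I$ has local norm at most $\dot\varphi_Q+3\sqrt{W_I}$. Convexity of $B$ and (13), applied to these variables, give
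$$W_I^{k+1}\ge(1-4\tau^k)W_I^k-2x_k\sqrt{W_I^k}+B_k.$$
The right side increases with $W_I^k$ for $W_I^k\ge\bar W$. Also $\dot\varphi_Q\ge4\sqrt{\bar W}$ by the choice of $A$. So $V_k=\min(W_I^k,\bar W)$ satisfies
$$V_{k+1}\ge\min(V_k+B_k,\bar W)-3x_k\sqrt{\bar W}.$$
The subtracted terms total at most $3|I|\sqrt{\bar W}\le\bar W/2$. By (20), once the assigned steps have $\sum x_k\ge|I|/K$, we have $W_I\ge\bar W/2$, and so $\alpha_I=1$, at all the remaining iterates under consideration. The assigned steps made before this moment have $\sum x_k\le2|I|/K$.

At a later step assigned to $I$, (10) gives $\mu_Q=1$, unless $\varphi_Q$ lies in the first or last $K$-th part of $I$ or of the long interval containing $I$. The steps excluded by the end parts of an interval $I'$ have $\sum x_k\le4|I'|/K$. Summing over both kinds of intervals, the steps that are not small and have $\omega_Q>0$, $\mu_Q<1$ satisfy
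$$\sum a_k\le P_0\theta S/K.\tag{21}$$

Every step counted in the lemma occurs in (21) for some $Q$. Within one grid the supports of the $\omega_Q$ are at least $\theta S/P_0$ apart. By (18), at most $1+P_0T/(\theta S)$ of them are visited. There are at most $P_0$ grids in all, and only levels $S\le P_0T$ are visited. Summing (21) proves the lemma.

**Proof of Theorem 2.** Put $e_k=|e(r^k)|$. Then $e_0=0$, and $e_{k+1}\le e_k+P_0a_k$ for all $k<N$. By (6) and (16), $Ja_k\le\langle e_k\rangle$. For a guided step with $e_k\ge1$, Lemma 3(b) therefore gives
$$e_{k+1}\le e_k\Big(1-\frac{Ja_k}{\langle e_k\rangle}\Big)+(1+4\sqrt J)a_k\le e_k-a_k.$$
So the sum of $a_k$ over these steps is at most $P_0$ times the sum over all other steps. By Lemma 5,
$$T\le\sum_{k<N}a_k\le P_0\Big(Na_*+\frac{P_0T}{K}+\sum_{k<N,\ e_k<1}a_k\Big).$$
The choice of $K$ absorbs the middle term. Consequently either $N\ge Z^{7/4}/P$, or
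$$\sum_{k<N,\ e_k<1}a_k\ge Z/P.\tag{22}$$

Suppose that (22) holds. For the steps in this sum, $s_k\le P_0$, and (16) gives
$$a_k\le PZ^{-3/4}\lambda_k\le PZ^{-1/4}.\tag{23}$$
Thus $N\ge Z^{5/4}/P$ for every monotone process.

Now let $\sigma>0$. For the same steps, $\tau^k\ge a_k/P$ and $\bar\tau^k\ge Z^{-3/4}\lambda_k^{-1/2}/P$. By (3), (4) and (23),
$$\delta_k(\tau^k)\ge\frac\sigma2\min(\tau^k,\bar\tau^k)\lambda_k^2\ge\frac{\sigma a_k\lambda_k^{1/2}}{P}.$$
Eliminating $\lambda_k$ by (23), we obtain
$$a_k^3\le P\sigma^{-2}Z^{-3/4}\delta_k(\tau^k)^2.$$
By (14), $\sum\delta_k(\tau^k)\le PZ$. Hölder's inequality and (22) now give
$$Z\le P\big(\sigma^{-2}Z^{-3/4}N\big)^{1/3}Z^{2/3},$$
that is, $N\ge\sigma^2Z^{7/4}/P$. In every case
$$N\ge\max(\sigma^2Z^{7/4},Z^{5/4})/P.$$

By Lemma 2 and (14), $\Delta_0\le J^CZ^4$. Given a large $\Delta$, take the largest $J$ with $J^C2^{4J}\le\Delta$, and increase the bound $L$ until $\Delta_0=\Delta$. This changes neither (2) nor (3). Then $Z\ge\Delta^{1/4}/(\ln\Delta)^C$, and (19) completes the proof.

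Thus, among all choices of the parameter satisfying (3) with a fixed $\sigma>0$, the rule of ([1]) is optimal up to logarithmic factors in unrestricted dimension. Memory, randomization and advance planning of the steps do not lower the exponent $7/16$, and no monotone choice reaches the exponent $1/4$ of cubic regularization. For $\sigma=0$ we have only placed the best exponent between $5/16$ and $7/16$. Processes that increase $f$ are not covered.

CITED LITERATURE

1. M. D. Maergoiz, On the choice of a parameter in a minimization problem, Dokl. Akad. Nauk SSSR (1969).
2. Yu. Nesterov, A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM (1994).
3. P. Dvurechensky, Yu. Nesterov, arXiv:2408.11022 (2024).
4. Yu. Nesterov, B. T. Polyak, Math. Program., **108**, 177 (2006).
5. B. Polyak, A. Tremba, arXiv:1703.07810 (2017).
6. B. Shea, M. Schmidt, arXiv:2401.06809 (2024).
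7. S. Hanzely, D. Kamzolov, D. Pasechnyuk, A. Gasnikov, P. Richtárik, M. Takáč, arXiv:2211.00140 (2022).
8. S. Hanzely, F. Abdukhakimov, M. Takáč, arXiv:2405.18926 (2024).
9. F. Jarre, Ph. L. Toint, Math. Program., **158**, 23 (2016).
10. A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley (1983).
11. P. Assouad, Bull. Soc. Math. France, **111**, 429 (1983).
12. E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton (1970), Ch. VI.
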